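# The Worst-Case Loss of Sequential Sparse Discriminant Analysis with Zero Correlations Has Order K/log²K

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $K$ classes, the sparse discriminant analysis of Qi, Luo, Carroll and Zhao computes $K-1$ components one at a time. Each maximizes the between-class variance subject to a sparsity budget and to zero within-class and between-class correlations with its predecessors. We determine how much is gained by choosing the components jointly under the same constraints. When every step is solved exactly, the worst-case ratio of the total between-class variances has order $K/\log^2K$ for every tuning with a positive $l_1$ weight. This order is attained with identity within-class covariance. For any fixed such tuning and $K\to\infty$ through powers of two, we construct Gaussian populations in which the joint solution has vanishing classification error, while no classifier based on the sequential solution is asymptotically better than guessing. We also show that the joint optimum cannot be approximated within $K^{1-\epsilon}$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the budget is required only of a basis of the score space, and the within-class covariance is nonsingular on that space, exact deflation followed by decorrelation recovers at least half of the joint optimum.

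**Some Key Words:** Deflation; Gelfand width; Hardness of approximation; Sparse discriminant analysis; Uncorrelated components.

**Short title:** Loss of Sequential Sparse Discriminant Analysis

## 1 Introduction

Fisher's discriminant components can be computed one after another without loss, because they solve a generalized eigenvalue problem. In high dimensions, this problem is usually regularized to make the components sparse. Some methods retain the sequential computation (Clemmensen *et al.*, 2011; Witten and Tibshirani, 2011), and others estimate all directions together (Gaynanova *et al.*, 2016). The sequential method of Qi *et al.* (2014) is distinguished by keeping two classical properties exactly: different components have zero within-class correlation and zero between-class correlation. These authors impose both conditions at every step, on the ground that orthogonalizing afterwards does not give the optimal between-class variances.

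Each of their components is optimal given the earlier ones, but the system as a whole need not be. Related difficulties are known in sparse principal components analysis. Mackey (2008) showed that deflation rules which coincide for eigenvectors behave differently for sparse vectors, and Asteris *et al.* (2015) showed that greedy extraction with disjoint supports can be suboptimal. Hardness results are available for one sparse principal component (Chan *et al.*, 2015) and for several (Del Pia and Zhou, 2026). For discriminant analysis, Luo and Qi (2015) developed asymptotic theory after replacing the two families of constraints by one thresholded family. To our knowledge, the gap between the sequential and joint solutions under both families has not been quantified.

In this paper, we find the worst-case order of this gap, $K/\log^2K$. More precisely, if the $l_1$ term takes up at most a fraction $\theta$ of the budget of each competing component, the gap is at most of order $(1+\theta K)/\log^2(e+\theta K)$, and this bound is attained. The reason is that the two families of constraints together can confine later components to a nearly Euclidean section of the $l_1$ ball. The loss is therefore governed by the Gelfand widths of that ball, found by Kashin (1977) and Garnaev and Gluskin (1984). We then show that the gap can decide whether classification succeeds, and we examine whether it can be avoided.

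Section 2 states the two problems. Section 3 gives the guarantee, the matching example and its consequence for classification. Section 4 treats the complexity of the joint problem and an alternative based on deflation. Section 5 is a discussion. All proofs are in the Supplementary Materials that follow it.

## 2 Sequential and joint extraction

### 2.1 The two problems

Let $\Sigma_b$ and $\Sigma_w$ be the $p\times p$ between-class and within-class covariance matrices of a sample or a population. They are nonnegative definite, and $1\le\operatorname{rank}\Sigma_b\le r=K-1$. For tuning parameters $\tau>0$ and $0\le\lambda\le1$, define the norms

$$\|\alpha\|_\lambda^2=(1-\lambda)\|\alpha\|_2^2+\lambda\|\alpha\|_1^2,\qquad N(\alpha)^2=\alpha^T\Sigma_w\alpha+\tau\|\alpha\|_\lambda^2 .$$

The $k$th component $\alpha_k$ of Qi *et al.* (2014, equation (4.1)) solves

$$\max_\alpha\ \alpha^T\Sigma_b\alpha,\quad\text{subject to}\quad N(\alpha)\le1,\quad \alpha^T\Sigma_b\alpha_j=\alpha^T\Sigma_w\alpha_j=0,\quad j<k. \tag{2.1}$$

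Throughout, $\alpha_k$ is a global maximizer, with ties broken arbitrarily. We write $\Lambda_k$ for the maximum and $\mathrm{SEQ}=\Lambda_1+\cdots+\Lambda_r$.

We call $\beta_1,\dots,\beta_r$ *admissible* if they satisfy the same constraints:

$$N(\beta_j)\le1,\qquad \beta_i^T\Sigma_b\beta_j=\beta_i^T\Sigma_w\beta_j=0,\quad i\ne j. \tag{2.2}$$

Zero vectors are allowed. The joint optimum $\mathrm{OPT}$ is the maximum of $\sum_j\beta_j^T\Sigma_b\beta_j$ over admissible systems, so $\mathrm{OPT}\ge\mathrm{SEQ}$. The *$l_1$ share* of a system is $\max_j\tau\lambda\|\beta_j\|_1^2$, which lies in $[0,1]$.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

### 2.2 Connection with Gelfand widths

For $0\le\theta\le1$ and $1\le k\le m$, put

$$d_k(m,\theta)=\min\left\{1,\frac{\log(em/k)}{\theta k}\right\},\qquad \Phi(x)=\frac{1+x}{\log^2(e+x)},$$

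with $d_k(m,0)=1$. For $k<m$, the smallest squared Euclidean radius of a section of the unit $l_1$ ball in $\mathbb R^m$ of codimension $k$ has order $d_k(m,1)$ (Garnaev and Gluskin, 1984). Such sections appear here because the unit ball of $N$ contains the symmetric convex hull of any admissible system, and step $k$ cuts this hull by $2(k-1)$ hyperplanes. The squared logarithm in our results comes from summing the squared widths.

**Lemma 2.1.** *For $m\ge1$ and $0\le\theta\le1$, we have $\sum_{k=1}^m d_k(m,\theta)\asymp m/\Phi(\theta m)$.*

## 3 The loss of sequential extraction

### 3.1 A guarantee for all covariance matrices

The first result needs no condition on the dimension, the eigenvalues or the rank of $\Sigma_w$.

**Theorem 3.1.** *Consider an admissible system with between-class variances $b_1\ge\cdots\ge b_r$ and $l_1$ share at most $\theta\in[0,1]$. Then*

$$\Lambda_k\ge c\,b_m\,d_k(m,\theta)\qquad\text{whenever } 1000k\le m\le r, \tag{3.1}$$

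*and*

$$b_1+\cdots+b_r\le C\,\Phi(\theta r)\,\mathrm{SEQ}. \tag{3.2}$$

Hence sequential extraction is within a constant factor of every system whose $l_1$ share is $O(1/K)$. This covers the pure ridge penalty, $\lambda=0$.

### 3.2 A matching example

**Theorem 3.2.** *Let $r\ge2$, $\tau>0$ and $0<\lambda\le1$, and let $L$ be a positive integer. Put*

$$m=\lfloor r/2\rfloor,\qquad \theta=\frac{\tau\lambda L}{1+\tau(1-\lambda)+\tau\lambda L}.$$

*There is a matrix $\Sigma_b$ of order $p=2mL$ and rank $2m$ such that the following hold with $\Sigma_w=I$.*

*(a) Some admissible system with $l_1$ share $\theta$ has $m$ components with between-class variances in $[1/2,1]$.*

*(b) The first $m$ sequential components are unique up to sign. They satisfy $\Lambda_k\le C\,d_k(m,\theta)$, and $\Lambda_k=0$ for $k>m$.*

*(c) $\mathrm{OPT}\ge c\,\Phi(\theta r)\,\mathrm{SEQ}$. If $L=1$, this inequality holds for all pairs of covariance matrices in a neighborhood of $(\Sigma_b,I)$.*

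One example thus matches (3.1) for all $k\le m/1000$ simultaneously. Part (c) shows that the loss does not depend on ties or on exact zeros in the matrices. In particular, it persists in sufficiently large samples.

The example contains $m$ informative variables and $m$ decoys. Once a decoy is selected, the within-class constraint forbids its further use. The between-class constraint then becomes a linear equation on the informative variables alone. These equations force every feasible combination of informative variables to have a large $l_1$ norm relative to its length, so the method selects ever weaker decoys.

Taking $\theta=1$ in Theorem 3.1, and $L$ so large that $\theta\ge1/2$ in Theorem 3.2, gives the worst case.

**Corollary 3.3.** *For every $K\ge3$, $\tau>0$ and $0<\lambda\le1$,*

$$\sup_{p,\,\Sigma_b,\,\Sigma_w}\frac{\mathrm{OPT}}{\mathrm{SEQ}}\asymp\frac{K}{\log^2K}.$$

*The same holds if the supremum is restricted to $\Sigma_w=I$.*

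### 3.3 Consequence for classification

A loss in variance need not affect classification. The next result shows that it can, in a single population and over a whole range of tuning parameters.

**Theorem 3.4.** *Let $K$ be a power of two exceeding an absolute constant, and let $0<\theta<1$. There are $K$ equally likely classes $\mathrm{Normal}(\mu_i,I)$ in $\mathbb R^{K-2}$ such that the following hold, at the population covariance matrices, for all $(\tau,\lambda)$ with $\tau\lambda/(1+\tau)\ge\theta$.*

*(a) For every jointly optimal system, the nearest mean rule on its standardized scores has error at most $C/\Phi(\theta K)$.*

*(b) Every classifier based on the sequential scores is correct with probability at most*

$$\frac1K\exp\left\{\frac{C\log K}{\sqrt{\Phi(\theta K)}}\right\}.$$

For fixed $\theta$, the joint solution has error $O(\log^2K/K)$, whereas the sequential solution is correct with probability at most $\{1+o(1)\}/K$. Selecting the tuning parameters from a fixed grid of positive values cannot help. More generally, the two error rates tend to zero and one, respectively, whenever $\theta K\to\infty$.

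## 4 Avoiding the loss

### 4.1 Complexity of the joint problem

One could try to solve the joint problem directly. In the worst case, however, no efficient method improves on the exponent in Corollary 3.3, even for well-conditioned matrices.

**Theorem 4.1.** *Fix $\tau>0$, $0<\lambda\le1$ and $0<\epsilon<1$. Consider inputs with $p=r$, $\Sigma_w=I$ and a rational $\Sigma_b$ whose eigenvalues lie in $[1/2,3/2]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm returns, on every such input and with probability at least $2/3$, a number between $\mathrm{OPT}/r^{1-\epsilon}$ and $\mathrm{OPT}$.*

The reduction places random signs on the edges of a graph, so that independent sets give admissible systems. The main step is to show that systems with overlapping or dense loadings cannot have a large value unless the graph has a large independent set.

### 4.2 Deflation followed by decorrelation

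The information available for classification depends only on the span of the components. It is therefore natural to require the budget only of a basis of this span. The following procedure does so, using the Schur complement deflation of Mackey (2008).

**Algorithm 4.1.**

1. *Set $B_1=\Sigma_b$.*
2. *For $k=1,\dots,r$, let $\eta_k$ be a global maximizer of $\eta^TB_k\eta$ subject to $N(\eta)\le1$, with maximum $\ell_k$. If $\ell_k=0$, discard $\eta_k$ and go to Step 3. Otherwise set $B_{k+1}=B_k-B_k\eta_k\eta_k^TB_k/\ell_k$.*
3. *Apply Fisher's discriminant analysis within the span of the $\eta_k$.*

**Theorem 4.2.** *Algorithm 4.1 satisfies $\sum_k\ell_k\ge\mathrm{OPT}/2$. If $\Sigma_w$ is positive definite on the span of the $\eta_k$, the final components have unit within-class variances, zero correlations of both kinds, and total between-class variance at least $\mathrm{OPT}/2$.*

The final components use only the variables selected in Step 2, but individually they may exceed the budget. For comparison, take the example of Theorem 3.2 with $L=1$ and fixed tuning, and rescale the sequential components to unit within-class variance. Their total between-class variance is $O(\log^2K)$, while Algorithm 4.1 obtains at least $cK$.

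## 5 Discussion

We have shown that joint optimization improves sequential sparse discriminant analysis by a factor of order $K/\log^2K$ in the worst case, and never by more. The loss occurs although every step is solved exactly, so a better solver for (2.1) does not remove it. Theorem 4.2 suggests removing the correlations at the end when sparsity of the score space is enough.

Our results concern worst cases with many classes, and the constants have not been optimized. They do not conflict with the good performance reported by Qi *et al.* (2014) for three to ten classes. The typical size of the gap under natural random models remains to be determined.

## Supplementary Materials

### A.1 Proof of Lemma 2.1

Let $x=\theta m$. If $x\le1$, every $d_k$ equals one and $\Phi(x)\asymp1$. Suppose that $x>1$. Then $d_k=f(k/m)$ for the nonincreasing function $f(t)=\min\{1,\log(e/t)/(xt)\}$. The sum lies between $m\int_0^1f-1$ and $m\int_0^1f$, and it is at least $d_1=1$. It therefore has order $m\int_0^1f$.

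Let $t_0\in(0,1)$ solve $\log(e/t_0)=xt_0$, and call this common value $u$. Then $u\ge1$ and $u+\log u=\log(ex)$, so $u\asymp\log(ex)$. Finally,

$$\int_0^1f=\frac ux+\frac{u^2-1}{2x}\asymp\frac{\log^2(ex)}x\asymp\frac1{\Phi(x)}.\qquad\square$$

### A.2 Proof of Theorem 3.1

We adapt the packing argument for Gelfand widths in Foucart *et al.* (2010), adding control of the quadratic part of $N$.

*Proof of (3.1).* Assume that $b_m>0$, and shrink $\beta_1,\dots,\beta_m$ so that each has between-class variance $b_m$. For $x\in\mathbb R^m$ let $\beta(x)=\sum_jx_j\beta_j$. Let $\Gamma$ be the Gram matrix of these vectors with respect to $\Sigma_w+\tau(1-\lambda)I$. Then $\Gamma_{jj}\le1$, and

$$\beta(x)^T\Sigma_b\beta(x)=b_m\|x\|_2^2,\qquad N\{\beta(x)\}^2\le x^T\Gamma x+\theta\|x\|_1^2. \tag{A.1}$$

The vectors $x$ for which $\beta(x)$ satisfies the linear constraints of step $k$ form a subspace $E$ of codimension at most $2k$.

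Put $s=\lceil28k/\log(m/k)\rceil$ and $q=\lfloor m/s\rfloor$. Since $m\ge1000k$, we have $s\le6k$ and $q/2\ge m/(24k)\ge(m/k)^{1/2}$. Choose $s$ disjoint blocks of $q$ coordinates. Let $\mathcal X$ consist of the vectors that have exactly one nonzero entry, equal to $\pm1$, in each block and that vanish outside the blocks.

The average of $x^T\Gamma x$ over $\mathcal X$ is at most $s$, because the off-diagonal terms cancel. Hence at least half of $\mathcal X$ lies in the unit ball of the norm

$$\|x\|_*=\max\left\{\|x\|_1/s,\ \sqrt{x^T\Gamma x/(2s)}\right\}.$$

By the volume bound, the unit ball of the quotient norm on $\mathbb R^m/E$ is covered by $17^{2k}$ balls of radius $1/8$. So there is a set $\mathcal X_0\subseteq\mathcal X$, contained in the unit ball of $\|\cdot\|_*$, whose image lies in one of these balls and whose proportion in $\mathcal X$ is at least $17^{-2k}/2>e^{-7k}$.

Fix $x\in\mathcal X_0$. The proportion of $\mathcal X$ that coincides with $x$ on at least $s/2$ blocks is at most

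$$2^s(2q)^{-s/2}=(q/2)^{-s/2}\le(m/k)^{-s/4}\le e^{-7k}.$$

Thus some $x'\in\mathcal X_0$ satisfies $x^Tx'<s/2$. We can write $x-x'=z+w$ with $z\in E$ and $\|w\|_*\le1/4$. Then $\|z\|_*\le9/4$, and

$$\sqrt s\,\|z\|_2\ge x^Tz\ge s/2-\|w\|_1\ge s/4.$$

After normalization, $\beta(z)$ is feasible at step $k$. By (A.1),

$$\Lambda_k\ge\frac{b_ms/16}{(81/16)(2s+\theta s^2)}=\frac{b_m}{81(2+\theta s)}\ge c\,b_md_k(m,\theta).$$

*Proof of (3.2).* For $m\ge1000$, sum (3.1) over $k\le m/1000$. As $d_k$ is nonincreasing, these indices carry at least $1/2000$ of the sum in Lemma 2.1. For $m<1000$, use $\Lambda_1\ge b_m$. In both cases,

$$b_m\le C\,\mathrm{SEQ}\cdot\Phi(\theta m)/m. \tag{A.2}$$

Let $m_0=\min(r,1/\theta)$, with $m_0=r$ if $\theta=0$. If $1000k\le m_0$, then $d_k(1000k,\theta)=1$, and (3.1) gives $b_{1000k}\le C\Lambda_k$. By monotonicity,

$$\sum_{m\le m_0}b_m\le1000\Big(b_1+\sum_{1\le k\le m_0/1000}b_{1000k}\Big)\le C\,\mathrm{SEQ}.$$

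The remaining indices have $\theta m>1$, so (A.2) gives

$$\sum_{m_0<m\le r}b_m\le C\,\mathrm{SEQ}\sum_{m\le r}\frac{\theta}{\log^2(e+\theta m)}\le C\,\mathrm{SEQ}\int_0^{\theta r}\frac{dx}{\log^2(e+x)}.$$

The integral is at most one if $\theta r\le1$. Otherwise, splitting it at $\sqrt{\theta r}$ bounds it by $C\Phi(\theta r)$. Since $\Phi\ge c$, this proves (3.2). $\square$

### A.3 Proof of Theorem 3.2

*Step 1: a basis.* The theorem of Garnaev and Gluskin (1984) states that, for $1\le n<m$, there is a subspace of $\mathbb R^m$ of codimension at most $n$ on which $\|x\|_2^2\le Cn^{-1}\log(em/n)\|x\|_1^2$.

For each power of two $n<m$ in increasing order, list $n$ vectors spanning the orthogonal complement of such a subspace. Append the standard basis and apply the Gram–Schmidt process, discarding zeros. This gives an orthogonal matrix $V$ with rows $v_1^T,\dots,v_m^T$.

For $2\le k\le m$, take the power of two $n\in(k/4,k/2]$. The complement listed for $n$ lies in the span of $v_1,\dots,v_{k-1}$, since $2n-1\le k-1$. Also $\|x\|_\theta^2\ge\max(\|x\|_2^2,\theta\|x\|_1^2)$. Writing $d_k=d_k(m,\theta)$, we obtain an absolute constant $C_1\ge1$ such that

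$$x\perp v_1,\dots,v_{k-1}\quad\Longrightarrow\quad\|x\|_2^2\le C_1d_k\|x\|_\theta^2. \tag{A.3}$$

For $k=1$ this is trivial.

*Step 2: the matrix.* Put $\delta_k=C_1(1+1/k)d_k$ and $\rho=\theta/(2m)$. The $\delta_k$ decrease strictly and are at least $1/m$. Define

$$B=\begin{pmatrix}G&\rho V^T\\ \rho V&\Delta\end{pmatrix},\qquad G=\operatorname{diag}\Big(1-\frac j{2m}\Big)_{j=1}^m,\qquad\Delta=\operatorname{diag}(\delta_1,\dots,\delta_m).$$

This matrix is positive definite, because

$$G-\rho^2V^T\Delta^{-1}V\succeq I/4. \tag{A.4}$$

*Step 3: the sequential solution.* Fix $\theta'\in[\theta,1]$. Consider (2.1) with matrices $B$ and $I$, and with $N$ replaced by $\|\cdot\|_{\theta'}$. We claim that its $k$th solution is $\pm(0,e_k)$, with value $\delta_k$, for every $k\le m$.

Suppose that this holds before step $k$, and write $\alpha=(x,y)$. For $j<k$, the two constraints are $y_j=0$ and $\rho v_j^Tx+\delta_jy_j=0$. Hence $x\perp v_1,\dots,v_{k-1}$. Using (A.3), $|V_{ij}|\le1$ and $\rho\le\theta\delta_k$, we get

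$$\begin{aligned}\alpha^TB\alpha&\le C_1d_k\|x\|_\theta^2+2\rho\|x\|_1\|y\|_1+\sum_{j\ge k}\delta_jy_j^2\\&\le\delta_k\big(\|x\|_\theta^2+2\theta\|x\|_1\|y\|_1+\|y\|_\theta^2\big)=\delta_k\|\alpha\|_\theta^2\le\delta_k\|\alpha\|_{\theta'}^2.\end{aligned}$$

The second inequality is strict unless $x=0$ and $y$ is a multiple of $e_k$. The vector $(0,e_k)$ is feasible and attains $\delta_k$, which proves the claim. After $m$ steps the constraints force $x=y=0$.

*Step 4: parts (a) and (b).* Let $\kappa=1+\tau(1-\lambda)+\tau\lambda L$ and $u=L^{-1/2}(1,\dots,1)^T\in\mathbb R^L$. Set $\Sigma_b=\kappa B\otimes uu^T$ and $\Sigma_w=I$. For $\alpha=\kappa^{-1/2}z\otimes u$,

$$N(\alpha)=\|z\|_\theta,\qquad\alpha^T\Sigma_b\alpha=z^TBz.$$

Suppose that the earlier components are constant on each block of $L$ coordinates. Averaging a candidate within blocks preserves the objective and the linear constraints, and strictly decreases $N$ unless the candidate is already constant on blocks. By induction, every sequential maximizer with positive value is constant on blocks. Step 3 then gives $\Lambda_k=\delta_k$ for $k\le m$ and $\Lambda_k=0$ afterwards. This proves (b).

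The vectors $\kappa^{-1/2}(e_j,0)\otimes u$, $j\le m$, padded with zero vectors, are admissible. They have $l_1$ share $\theta$ and variances $G_{jj}$, which proves (a).

*Step 5: part (c).* We have $\mathrm{OPT}\ge m/2$, and Lemma 2.1 gives $\mathrm{SEQ}\le Cm/\Phi(\theta m)$. Since $m\ge r/3$, we also have $\Phi(\theta m)\ge\Phi(\theta r)/3$. This proves the inequality.

Now let $L=1$, and take pairs of matrices converging to $(\Sigma_b,I)$. The $2m$ limiting constraint vectors $\alpha_j$ and $\Sigma_b\alpha_j$, $j\le m$, are linearly independent. So if the first $k-1$ components converge up to sign, the projections onto the feasible subspaces at step $k$ converge. Every limit point of the $k$th maximizers is then a maximizer of the limiting problem, and hence equals $\pm\alpha_k$. By induction the first $m$ components converge up to sign, and the later ones are eventually zero. Thus $\mathrm{SEQ}$ converges.

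The generalized eigenvectors of the two leading $m\times m$ blocks, extended by zeros and scaled to $N=1$, give an admissible system. They converge up to sign to the system in (a), because the entries of $G$ are distinct. Hence $\liminf\mathrm{OPT}\ge m/2$, and the inequality holds in a neighborhood after $c$ is halved. $\square$

### A.4 Proof of Theorem 3.4

*The population.* Let $m=K/2-1$, and take $B$ from Section A.3 for the given $\theta$. Consider the $K-1$ nonconstant columns of the Sylvester–Hadamard matrix of order $K$. They are orthogonal and sum to zero, and any two rows differ in $K/2$ of them.

Choose $m$ columns at random. By Hoeffding's inequality for sampling without replacement, two given rows differ in fewer than $m/4$ of them with probability at most $e^{-m/8}$. For large $K$, some choice therefore has rows $h_1,\dots,h_K$ with $\|h_i-h_j\|_2\ge\sqrt m$ for all $i\ne j$. Let $g_1,\dots,g_K$ be the rows of $m$ of the other columns.

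With $S=(G-\rho^2V^T\Delta^{-1}V)^{1/2}$ and $a^2=576(\log K)/m$, define

$$\mu_i=a\big(Sh_i+\rho V^T\Delta^{-1/2}g_i,\ \ \Delta^{1/2}g_i\big).$$

These means average to zero, and $\Sigma_b=K^{-1}\sum_i\mu_i\mu_i^T=a^2B$. By (A.4), $S\succeq I/2$. Also $\|\rho V^T\Delta^{-1/2}(g_i-g_j)\|_2\le1$. For $m\ge36$ and $i\ne j$, it follows that

$$\|\mu_i-\mu_j\|_2\ge a(\sqrt m/2-1)\ge8\sqrt{\log K}.$$

By Lemma 2.1,

$$\sigma^2:=a^2\operatorname{tr}\Delta\le C\log K/\Phi(\theta K). \tag{A.5}$$

Finally, $N(\alpha)^2=(1+\tau)\|\alpha\|_{\theta'}^2$, where $\theta'=\tau\lambda/(1+\tau)\ge\theta$.

*Part (a).* Let $P$ be the orthogonal projection onto the span of a jointly optimal system. Its vectors are orthogonal and have squared length at most $1/(1+\tau)$. Comparison with the admissible system $(1+\tau)^{-1/2}(e_j,0)$ gives

$$\operatorname{tr}(P\Sigma_b)\ge(1+\tau)\,\mathrm{OPT}\ge a^2\operatorname{tr}G.$$

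Therefore $K^{-1}\sum_i\|(I-P)\mu_i\|_2^2\le\sigma^2$.

Call a class good if $\|(I-P)\mu_i\|_2\le2\sqrt{\log K}$. All but a fraction $\sigma^2/(4\log K)$ of the classes are good, and their projected means are at least $4\sqrt{\log K}$ apart. By the Gaussian tail bound, assigning the projected observation to the nearest good projected mean has error at most

$$\sigma^2/(4\log K)+Ke^{-2\log K}\le C/\Phi(\theta K).$$

The nearest mean rule on the standardized scores is the Bayes rule for the projected observation, so its error is no larger.

*Part (b).* By Step 3 of Section A.3, the sequential scores are multiples of the last $m$ coordinates. In class $i$, these coordinates have distribution $\mathrm{Normal}(a\Delta^{1/2}g_i,I)$, whose mean has length $\sigma$. Let $R_i$ be its likelihood ratio with respect to $\mathrm{Normal}(0,I)$, and let $E_0$ denote expectation under the latter. For any $t\ge1$, the probability of correct classification is at most

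$$\frac1KE_0\max_iR_i\le\frac1K\Big(\sum_iE_0R_i^t\Big)^{1/t}=\frac1K\exp\Big\{\frac{\log K}t+\frac{(t-1)\sigma^2}2\Big\}.$$

With $t=1+\sqrt{2\log K}/\sigma$, the exponent is at most $\sigma\sqrt{2\log K}$. Now apply (A.5). $\square$

### A.5 Proof of Theorem 4.1

Write $\iota$ for the independence number of a graph with $p$ vertices and edge set $\mathcal E$. We use four published results.

(i) For each fixed $0<\delta<1/2$, it is NP-hard to distinguish $\iota\ge p^{1-\delta}$ from $\iota\le p^\delta$ (Håstad, 1999; Zuckerman, 2007).

(ii) For nonnegative vertex weights, $\sum_aw_a^2+2\sum_{ab\in\mathcal E}w_aw_b\ge(\sum_aw_a)^2/\iota$ (Motzkin and Straus, 1965).

(iii) Let $Y$ be a random $p\times k$ matrix with $\|Y\|_{op}\le R$, and suppose that $\|EYY^T\|_{op}$ and $\|EY^TY\|_{op}$ are at most $v$. The mean $\bar Y$ of $n$ independent copies satisfies (Tropp, 2015, Corollary 6.2.1)

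$$E\|\bar Y-EY\|_{op}\le\sqrt{2v\log(p+k)/n}+2R\log(p+k)/(3n).$$

(iv) Let $\mathcal A$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d_{op}$. Let $J=\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is its covering number in operator norm at radius $t$. For a vector $\xi$ of independent random signs,

$$E\sup_{A\in\mathcal A}\big|\|A\xi\|_2^2-E\|A\xi\|_2^2\big|\le C(J^2+Jd_F+d_Fd_{op}).$$

This is Theorem 3.1 of Krahmer *et al.* (2014), integrated and combined with Dudley's entropy bound.

**Lemma A.1.** *Let $p\ge3$, and let $M$ be a symmetric $p\times p$ matrix with independent random signs on $\mathcal E$ and zeros elsewhere. With probability at least $0.99$, every orthonormal system $(u_j)$ with $u_i^TMu_j=0$ for $i\ne j$ satisfies*

$$\sum_j\|u_j\|_1^{-2}\le C\iota^4\log^{21}p.$$

*Proof.* Fix $1\le s\le k\le p$. Let $\mathcal U$ be the set of $p\times k$ matrices with orthonormal columns of $l_1$ norm at most $\sqrt s$. For $U\in\mathcal U$ put

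$$Z(U)=\sum_{i\ne j}(u_i^TMu_j)^2=\|A_U\xi\|_2^2,$$

where $\xi$ is the vector of edge signs and $A_U$ maps it to the off-diagonal part of $U^TMU$. The linear map $\xi\mapsto M$ multiplies Euclidean length by $\sqrt2$. Hence

$$\|A_U\|_{op}\le\sqrt2,\qquad\|A_U\|_F\le\sqrt2\,k,\qquad\|A_U-A_{U'}\|_{op}\le2\sqrt2\,\|U-U'\|_{op}.$$

We first bound the mean. Let $y_a^T$ be row $a$ of $U$ and $w_a=\|y_a\|_2^2$, so that $w_a\le1$ and $\sum_aw_a=k$. By (ii),

$$E\|U^TMU\|_F^2=\sum_{ab\in\mathcal E}\|y_ay_b^T+y_by_a^T\|_F^2\ge2\sum_{ab\in\mathcal E}w_aw_b\ge k^2/\iota-k.$$

Each diagonal entry of $U^TMU$ has second moment at most two. Thus

$$EZ(U)\ge k^2/\iota-3k. \tag{A.6}$$

We next bound the entropy by Maurey's sampling method. Put $R=k\sqrt s$ and $v=R\sqrt k$. Given $U$, let $Y=R\operatorname{sign}(U_{aj})e_ae_j^T$ with probability $|U_{aj}|/R$, and let $Y=0$ with the remaining probability. Then $EY=U$. All rows and columns of $U$ have $l_1$ norm at most $\sqrt k$, so the diagonal matrices $EYY^T$ and $EY^TY$ have norm at most $v$.

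By (iii), for $0<t\le1$, some average of $n=\lceil Cvt^{-2}\log p\rceil$ values of $Y$ is within $t/2$ of $U$. There are at most $(2pk+1)^n$ such averages over all $U$. Together with the volume bound, this shows that the logarithm of the covering number of $\mathcal U$ at radius $t$ is at most

$$\min\{Cvt^{-2}\log^2p,\ \ p^2\log(3/t)\}.$$

Splitting the entropy integral at $t=1/p$ gives $J\le C\sqrt v\log^2p$ for the set $\{A_U\}$. Since $1\le v\le k^2$, (iv) yields

$$E\sup_{U\in\mathcal U}|Z(U)-EZ(U)|\le Ck\sqrt v\log^4p=Ck^2(s/k)^{1/4}\log^4p. \tag{A.7}$$

Take $k=k_s=\lceil C_2\iota^4s\log^{20}p\rceil$, where $C_2\ge6$. If $k_s\le p$, then (A.6) gives $EZ(U)\ge k^2/(2\iota)$. By (A.7) and Markov's inequality, $Z$ vanishes somewhere on $\mathcal U$ with probability at most $CC_2^{-1/4}/\log p$. For a large absolute $C_2$, these probabilities sum to at most $0.01$ over $s=2,4,\dots,2^{\lceil\log_2p\rceil}$.

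Outside these events, any system as in the lemma has fewer than $k_s$ members with $\|u_j\|_1^2\le s$. This is also true when $k_s>p$. Each $\|u_j\|_1^2$ lies in $[s/2,s]$ for one of our values of $s$. Therefore $\sum_j\|u_j\|_1^{-2}\le\sum_s2k_s/s\le C\iota^4\log^{21}p$. $\square$

To prove the theorem, take a graph, draw $M$, and set $\Sigma_w=I$, $\Sigma_b=I+M/(2p)$ and $r=p$. The eigenvalues of $\Sigma_b$ lie in $[1/2,3/2]$. The coordinate vectors of an independent set, divided by $\sqrt{1+\tau}$, are admissible. Hence $\mathrm{OPT}\ge\iota/(1+\tau)$.

Conversely, normalize the nonzero members of an admissible system to $u_j=\beta_j/\|\beta_j\|_2$. The two families of constraints make the $u_j$ orthonormal and give $u_i^TMu_j=0$ for $i\ne j$. The budget gives $\|\beta_j\|_2^2\le(\tau\lambda)^{-1}\|u_j\|_1^{-2}$. By Lemma A.1, with probability at least $0.99$,

$$\frac{\iota}{1+\tau}\le\mathrm{OPT}\le\frac{C\iota^4\log^{21}p}{\tau\lambda}.$$

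Apply (i) with $\delta=\epsilon/7$. A successful run of the supposed algorithm returns at least $p^{6\delta}/(1+\tau)$ in the first case and, for large $p$, at most $p^{5\delta}$ in the second. For large $p$ it thus distinguishes the cases with probability at least $0.65$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

### A.6 Proof of Theorem 4.2

Let $A=\Sigma_b^{1/2}$, and let $P_k$ project orthogonally onto the span of $A\eta_1,\dots,A\eta_k$. By induction, $B_{k+1}=A(I-P_k)A$. Step 2 is thus the greedy reduced basis algorithm (Binev *et al.*, 2011) applied to the set $\{A\eta:N(\eta)\le1\}$. The $\ell_k$ are nonincreasing, and we set them to zero after termination.

Take a jointly optimal system, with variances $b_j$. The vectors $w_j=A\beta_j/\sqrt{b_j}$, for $b_j>0$, are orthonormal. For $y>0$, let $\nu=\nu(y)$ be the number of $k\le r$ with $\ell_k>y$. If $\nu<r$, then

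$$y\ge\ell_{\nu+1}\ge b_j(1-\|P_\nu w_j\|_2^2)$$

for every $j$ with $b_j>0$. Consequently,

$$\sum_j(1-y/b_j)_+\le\sum_j\|P_\nu w_j\|_2^2\le\nu(y).$$

The left side is also at most $\nu(y)$ when $\nu=r$. Integration over $y>0$ gives $\sum_jb_j/2\le\sum_k\ell_k$.

Now let $f_1\ge f_2\ge\cdots$ be the generalized eigenvalues of $(\Sigma_b,\Sigma_w)$ on the span of the $\eta_k$. They are the between-class variances of the Fisher components, which have unit within-class variances and zero correlations of both kinds.

The $\Sigma_b$-Gram matrix of $\eta_1,\dots,\eta_k$ has determinant $\ell_1\cdots\ell_k$. By Hadamard's inequality, their $\Sigma_w$-Gram matrix has determinant at most one. The generalized eigenvalues on their span therefore have product at least $\ell_1\cdots\ell_k$. The Courant–Fischer theorem gives $f_1\cdots f_k\ge\ell_1\cdots\ell_k$ for each $k$. Since weak log-majorization implies weak majorization (Marshall *et al.*, 2011, Chapter 5), we conclude that $\sum_kf_k\ge\sum_k\ell_k\ge\mathrm{OPT}/2$. $\square$
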